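\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\Bb{\mathbb{B}}
\def\L{\mathrm{L}}
\def\C{\mathrm{C}}
\def\A{\mathrm{A}}
\def\B{\mathrm{B}}
\def\O{\mathcal{O}}
\def\P{\mathcal{P}}
\def\S{\mathcal{S}}
\def\Z{\mathcal{Z}}
\def\E{\mathcal{E}}
\def\W{\mathcal{W}}
\def\M{\mathcal{M}}
\def\Vc{\mathcal{V}}
\def\e{\mathbf{e}}
\def\eps{\varepsilon}
\def\d{\,\mathrm{d}}

\begin{document}

\title[First order response of the 2D CBF equations]{Nearly arbitrary first order responses of two dimensional convective Brinkman-Forchheimer equations with $r>3$ and rough forcing}
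\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49K40, 49J50, 35Q35, 76D55}
\keywords{Convective Brinkman-Forchheimer equations, control-to-state mapping, directional differentiability, optimal control}

\begin{abstract}
We consider the convective Brinkman-Forchheimer (CBF) equations
$$\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p=f+\eps g,\quad\nabla\cdot u=0,$$
in a smooth bounded planar domain, with $f\in\L^2(0,T;\V')$, and ask how the solution $u^\eps$ can depend on $\eps$. For $1\le r\le3$, the dependence is linear to first order. For $r>3$, we prove that it can imitate any Lipschitz function. Given a Lipschitz function $\Gamma$ with $\Gamma(0)=0$ and $\eta>0$, there is a dense set of forces $f$, each admitting a smooth direction $g$ and a smooth test field $\varphi$, such that $|(u^\eps(T)-u^0(T),\varphi)-\Gamma(\eps)|\le\eta|\eps|$ for all small $\eps$. In particular, the control-to-state mapping is directionally differentiable on all of $\L^2(0,T;\V')$ if and only if $r\le3$. Moreover, for $r>3$, a quadratic cost restricted to a line of smooth controls can have a local minimizer at which it grows linearly and at which other local minimizers accumulate.
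\end{abstract}

\maketitle

\section{Introduction}

The convective Brinkman-Forchheimer (CBF) equations are the Navier-Stokes equations supplemented by the linear and nonlinear drag of a porous medium. Let $\O\subset\R^2$ be a smooth bounded domain and let $T>0$. The velocity $u$ and the pressure $p$ satisfy
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p&=f&&\text{in }(0,T)\times\O,\\
\nabla\cdot u&=0&&\text{in }(0,T)\times\O,\\
u&=0&&\text{on }(0,T)\times\partial\O,\\
u(0)&=u_0&&\text{in }\O.
\end{aligned}
\right.
\end{equation}
Here $\mu,\beta>0$ and $\alpha\ge0$ are constants, $r\ge1$ is the absorption exponent, and a distributed control enters as a part of $f$.

For every $r\ge1$, every initial velocity of finite energy and every $f\in\L^2(0,T;\V')$, the system \eqref{cbf} has a unique weak solution $\S(f)$ (see \cite{AO}, and \cite{FHR,KZ} for three dimensions). The absorption term is monotone, so $\S$ is locally Lipschitz whatever the value of $r$.

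The usual derivation of optimality conditions requires a derivative of $\S$. Mohan \cite[Lemma 4.3]{Mo} proved Gateaux differentiability for controls acting in $\L^2(0,T;\V')$ and $r=1,2,3$. He observed in \cite[Remark 4.4]{Mo} that his estimates do not close for $r>3$. Later works gain regularity or avoid the derivative. Kumarasamy \cite{Ku} obtained Fr\'echet differentiability after a Voigt regularization. Gautam and Mohan \cite{GM} treated all $r>1$ on the two dimensional torus, using strong solutions and square integrable controls. Kinra and Cipriano \cite{KC} derived optimality conditions in three dimensions for $r=3$ from the equation for the difference quotients. Solution operators without directional derivatives are known for problems with nonsmooth constraints, such as sweeping processes \cite{BC}. We know of no such example in the literature on \eqref{cbf}, whose nonlinearity is a polynomial when $r$ is an odd integer.

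In this work, we ask which functions of $\eps$ can occur, to first order, as the \emph{response}
$$\eps\mapsto\big(\S(f+\eps g)(T)-\S(f)(T),\varphi\big)$$
to a smooth perturbation $g$, measured by a smooth field $\varphi$. Near $0$, a response is Lipschitz, and it vanishes at $0$. We show that for $r>3$ every function with these two properties occurs, up to an error $\eta|\eps|$ with $\eta$ arbitrarily small, and that it does so for a dense set of forces $f\in\L^2(0,T;\V')$. Examples are $|\eps|$ and $\eps\sin\log|\eps|$. For $r\le3$, only linear functions occur. Hence the restriction on $r$ in the differentiability result of \cite{Mo} cannot be removed. The forces we construct are rough, and we make no claim for $f\in\L^2(0,T;\H)$.

The proof uses the reference flow as a friction coefficient acting on the perturbation. A short burst of strong friction acts as an orthogonal projection. Because of the pressure, a sequence of such projections can shrink or expand a vortex with almost no loss of energy, provided that its streamlines are circles of Apollonius. For $r>3$, this can be repeated over infinitely many scales with a small force. As the perturbation shrinks its amplitude grows, so it becomes nonlinear at a scale determined by $\eps$. There we compare it with a threshold, and carry the outcome back to the initial scale.

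Several ingredients have antecedents. Moving a vector by many nearby projections is the quantum Zeno effect \cite{AV,FP}, and representing obstacles by strong friction is Brinkman penalization \cite{ABF}. The concatenation of rescaled blocks in finite time is familiar from transport equations and anomalous dissipation \cite{De,BD}; a forward cascade followed by an inverse one appears in \cite{Ch}. Gates were built into an averaged fluid equation in \cite{Ta}, and approximation by sums of threshold units is the idea of \cite{Cy}.

Section \ref{s2} fixes the functional setting and introduces a reduced system for perturbations. The results are stated in section \ref{s3} (Theorems \ref{sub} and \ref{main}, Corollary \ref{cor}). In section \ref{s4}, we dilate a vortex by friction (Theorem \ref{dil}), and in section \ref{s5}, we construct the threshold gate (Theorem \ref{gate}). The last section assembles these pieces and proves Theorem \ref{main}.

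\section{Mathematical Formulation}\label{s2}

\subsection{Function spaces}
We assume that $0\in\O$, and write $\Bb_R$ for the open disc of radius $R$ about $0$. The $\L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and the $\L^p$ norm is $\|\cdot\|_p$. We set $\nabla^\perp=(-\partial_2,\partial_1)$.

For an open set $G\subset\R^2$, let $\Vc(G)$ be the space of divergence free fields in $\C_0^\infty(G;\R^2)$. Its closures in $\L^2$ and $\mathrm{H}^1$ are $\H(G)$ and $\V(G)$. All fields are extended by zero, and $\P_G$ is the orthogonal projection of $\L^2(\R^2;\R^2)$ onto $\H(G)$. We abbreviate
$$\H=\H(\O),\quad\V=\V(\O),\quad\X=\H(\R^2),\quad\P=\P_{\R^2},\quad\W=\C([0,T];\H)\cap\L^2(0,T;\V).$$
Ladyzhenskaya's inequality gives $\W\subset\L^4((0,T)\times\O)$. The projection $\P$ is bounded on $\mathrm{H}^2$ and on $\L^p$, $1<p<\infty$, and $\Vc(\R^2)$ is dense in $\X\cap\L^p$ for $2\le p<\infty$. If $G$ is smooth and bounded, then (see \cite[Chapter I]{Te})
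\begin{equation}\label{HG}
\H(G)=\{v\in\X:v=0\text{ a.e. outside }G\}.
\end{equation}
The dilations $D_\rho v=\rho^{-1}v(\cdot/\rho)$ are unitary on $\X$.

The space $\Vc(\O\setminus\{0\})$ is dense in $\V$, and hence in $\H$. Indeed, write $v\in\Vc(\O)$ near $0$ as $\nabla^\perp\chi$ with $\chi(0)=0$, and subtract $\nabla^\perp(\theta_n\chi)$. Here $\theta_n=\theta(-n^{-1}\log|x|)$, where $\theta$ is smooth, $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. Then $\|\nabla^2(\theta_n\chi)\|^2=O(1/n)$.

\subsection{Operators}
Let $\A$ be the Stokes operator of the domain under consideration, let $\B(u,v)=\P_\O(u\cdot\nabla)v$, and let $c(v)=|v|^{r-1}v$, for vectors as well as scalars. We have $\langle\B(u,v),v\rangle=0$ and $\|\B(u,v)\|_{\V'}\le\|u\|_4\|v\|_4$. The matrix $c'(a)$ is symmetric, with eigenvalue $r|a|^{r-1}$ in the direction of $a$ and $|a|^{r-1}$ in the orthogonal direction. Consequently, with $c_0\in(0,1)$ and $C$ depending only on $r$,
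\begin{equation}\label{mono}
\begin{aligned}
(c(a+v)-c(a))\cdot v&\ge c_0\big(|a|^{r-1}|v|^2+|v|^{r+1}\big),\\
|c(a+v)-c(a)|&\le C\big(|a|^{r-1}|v|+|v|^r\big).
\end{aligned}
\end{equation}

\subsection{Abstract formulation and global solvability}
Fix $u_0\in\H$. For $f\in\L^2(0,T;\V')$, we denote by $\S(f)$ the unique $u\in\W\cap\L^{r+1}((0,T)\times\O)$ satisfying
\begin{equation}\label{abs}
\partial_tu+\mu\A u+\B(u,u)+\alpha u+\beta\P_\O c(u)=f\ \text{ in }\V',\qquad u(0)=u_0
\end{equation}
(see \cite{AO,Mo}). Since $\V\subset\L^{r+1}$, mollification in time justifies the energy equality for solutions and their differences. With Gronwall's inequality, it shows that $\S$ is locally Lipschitz from $\L^2(0,T;\V')$ to $\W$.

\subsection{The reduced system}
Let $U$ be a field that is $\L^{r+1}$ in space and time, called the \emph{background}. If convection and linear drag are omitted, a perturbation $w$ of $U$ obeys
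\begin{equation}\label{phys}
\partial_tw+\mu\A w+\beta\P_\O[c(U+w)-c(U)]=g.
\end{equation}
We mostly use the rescaled form
\begin{equation}\label{red}
\partial_tw+\nu\A w+\P_\Omega[c(U+w)-c(U)]=g,\qquad0<t<\tau,
\end{equation}
where $0<\nu\le1$, $\Omega$ is a smooth bounded domain and $g\in\L^2(0,\tau;\H(\Omega))$. \emph{Constants in estimates for \eqref{red} never depend on $\nu$ or $\Omega$.} The statements of this subsection also hold for \eqref{phys}, with constants depending on $\mu$ and $\beta$.

By monotonicity \cite[Chapter 2]{Li}, \eqref{red} is uniquely solvable in the energy class, and two solutions satisfy
\begin{equation}\label{contr}
\|w_1(\tau)-w_2(\tau)\|\le\|w_1(0)-w_2(0)\|+\int_0^\tau\|g_1-g_2\|\d t.
\end{equation}
For $w_0\in\X$, let $E_Uw_0=w(\tau)$, where $g=0$ and $w(0)=\P_\Omega w_0$. The map $E_U$ fixes $0$ and is a contraction, by which we mean that it is $1$-Lipschitz. Errors therefore add when backgrounds are concatenated in time.

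A \emph{block} of duration $\tau$ is a divergence free background in $\C_0^\infty((0,\tau)\times\R^2;\R^2)$. We always assume that $\Omega$ contains its support. The zero block is called a \emph{pause}. During a pause with $g=0$, \eqref{red} is the gradient flow of
$$J_{\nu,\Omega}(v)=\frac\nu2\|\nabla v\|^2+\frac1{r+1}\|v\|_{r+1}^{r+1},\qquad v\in\V(\Omega),$$
and hence (see \cite{Br})
\begin{equation}\label{smooth}
\nu t\|\nabla w(t)\|^2\le\|w(0)\|^2.
\end{equation}
If $\phi\in\Vc(\Omega)$ and $|U||\phi|\equiv0$, comparison with the constant path $\phi$ in \eqref{contr} gives
\begin{equation}\label{rest}
\|E_U\phi-\phi\|\le\tau\big(\nu\|\Delta\phi\|+\|\phi\|_{2r}^r\big).
\end{equation}

\begin{lemma}\label{spec}
Let $\phi\in\Vc(\Omega)$ and $|U||\phi|\equiv0$. Let $w_1,w_2$ solve \eqref{red} with the same $g$ and with $w_2(0)=w_1(0)+\phi$. Put $L=\|w_1(0)\|+\|\phi\|+\int_0^\tau\|g\|\d t$. Then both
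$$\Big|\Big(w_1(\tau)-w_1(0)-\int_0^\tau g\d t,\phi\Big)\Big|\quad\text{and}\quad\|w_2(\tau)-w_1(\tau)-\phi\|^2$$
are at most $C\big(L(\nu\tau)^{1/2}\|\nabla\phi\|+L^{\frac{2r}{r+1}}\tau^{\frac1{r+1}}\|\phi\|_{r+1}\big)$.
\end{lemma}

\begin{proof}
By \eqref{mono}, $\int_0^\tau(\nu\|\nabla w_i\|^2+\|w_i\|_{r+1}^{r+1})\d t\le CL^2$. Test \eqref{red} with $\phi$. The friction term becomes $(c(w_i),\phi)$, so H\"older's inequality gives the first bound, for $w_2$ as well as for $w_1$. Since $v=w_2(\tau)-w_1(\tau)$ satisfies $\|v\|\le\|\phi\|$, we have $\|v-\phi\|^2\le2(\phi-v,\phi)$, and the second bound follows.
\end{proof}

\begin{lemma}\label{dual}
Let $E$ be a contraction of $\X$, let $\zeta,\zeta'$ be unit vectors and let $\Lambda>0$. If $\|E(\pm\Lambda\zeta)\mp\Lambda\zeta'\|\le\eta$ for both signs, then
$$|(Ew,\zeta')-(w,\zeta)|\le\eta+\frac{\|w\|^2}{2\Lambda},\qquad w\in\X.$$
\end{lemma}

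\begin{proof}
For both signs, $\Lambda\mp(Ew,\zeta')\le\|Ew\mp\Lambda\zeta'\|\le\eta+\|w\mp\Lambda\zeta\|\le\eta+\Lambda\mp(w,\zeta)+\|w\|^2/(2\Lambda)$.
\end{proof}

\section{First Order Response}\label{s3}

We begin with the range in which the response is linear. For $r=1,2,3$, this is \cite[Lemma 4.3]{Mo}. We include a short proof covering the intermediate exponents.

\begin{theorem}\label{sub}
For $1\le r\le3$, the mapping $\S:\L^2(0,T;\V')\to\W$ is Gateaux differentiable.
\end{theorem}

\begin{proof}
Let $u^\eps=\S(f+\eps g)$ and $M_\eps=\int_0^1c'(u^0+\theta(u^\eps-u^0))\d\theta\ge0$. Then $w^\eps=(u^\eps-u^0)/\eps$ solves
$$\mathcal L_\eps w:=\partial_tw+\mu\A w+\B(u^\eps,w)+\B(w,u^0)+\alpha w+\beta\P_\O(M_\eps w)=g,\qquad w(0)=0.$$
For $w\in\W$ with $w(0)=0$, the energy estimate bounds $\|w\|_\W$, uniformly in $\eps$, by the norm of $\mathcal L_\eps w$ in $\L^2(0,T;\V')+\L^{4/3}((0,T)\times\O)$. As $u^\eps\to u^0$ in $\L^4$ and $|c'(a)|\le C(1+|a|^2)$, we have $M_\eps\to M_0$ in $\L^2$. Thus $\mathcal L_\eps(w^\eps-w^{\eps'})=(\mathcal L_{\eps'}-\mathcal L_\eps)w^{\eps'}$ tends to $0$ in the above norm as $\eps,\eps'\to0$. Hence $w^\eps$ converges in $\W$ to the unique solution of $\mathcal L_0w=g$, $w(0)=0$, which is linear and bounded in $g$.
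\end{proof}

Our main result is the following.

\begin{theorem}\label{main}
Let $r>3$, $u_0\in\H$, $f_0\in\L^2(0,T;\V')$ and $\eta>0$. Let $\Gamma:\R\to\R$ be Lipschitz with $\Gamma(0)=0$. Then there exist a force $f$ with $\|f-f_0\|_{\L^2(0,T;\V')}\le\eta$, a divergence free $g\in\C_0^\infty((0,T)\times\O;\R^2)$, a field $\varphi\in\Vc(\O)$ and $\eps_0>0$ such that
\begin{equation}\label{goal}
\big|\big(\S(f+\eps g)(T)-\S(f)(T),\varphi\big)-\Gamma(\eps)\big|\le\eta|\eps|,\quad\text{for all }|\eps|\le\eps_0.
\end{equation}
If $u_0=0$, $f_0=0$ and $1<p<\frac{2(r-1)}{r+1}$, one can also arrange that $\|f\|_{\L^2(0,T;\L^p)}\le\eta$ and that $\S(f)$ is smooth outside finitely many points of $(0,T)\times\O$.
\end{theorem}

The proof occupies sections \ref{s4}--\ref{s6}. We first draw a consequence for the cost functional of \cite{Mo},
$$\mathscr J(u,g)=\frac12\int_0^T\big(\|u-u_d\|^2+\|\nabla u\|^2+\|g\|^2\big)\d t+\frac12\|u(T)-u_T\|^2,$$
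where $u_d\in\L^2(0,T;\H)$ and $u_T\in\H$ are the targets.

\begin{corollary}\label{cor}
Let $r>3$, and let $u_0$ and $u_d$ be given. For every $f$ in a dense subset of $\L^2(0,T;\V')$, there is a smooth direction $g$ with the following properties.
\begin{enumerate}
\item[(i)] The quotient $\eps^{-1}(\S(f+\eps g)(T)-\S(f)(T))$ has no limit as $\eps\downarrow0$, even in the sense of distributions.
\item[(ii)] For all $u_T$ in some open ball of $\H$, the function $j(\eps)=\mathscr J(\S(f+\eps g),\eps g)$ satisfies $j(\eps)\ge j(0)+|\eps|$ near $0$, and has a sequence of positive local minimizers converging to $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\Gamma(\eps)=|\eps|(2+\cos(4\pi\log|\eps|))$ and $\eta\le1/10$. Since $\Gamma(\eps)/|\eps|$ oscillates between $1$ and $3$, (i) follows.

Let $\|u_T-\S(f)(T)+L\varphi\|<1$. As $\S$ is locally Lipschitz, $j(\eps)-j(0)$ equals $L$ times the response in \eqref{goal}, up to an error $C|\eps|$ with $C$ independent of $L$. For large $L$, we obtain $|j(\eps)-j(0)-L\Gamma(\eps)|\le L|\eps|/5$ near $0$. This gives the linear growth. It also shows that, for large $n$, the continuous function $j$ is smaller at $e^{-n-1/4}$ than at $e^{-n-1/2}$ and at $e^{-n}$.
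\end{proof}

\begin{remark}
1. A locally Lipschitz map between separable Hilbert spaces is Gateaux differentiable on a dense set \cite{Mi}. Hence the set of forces in Corollary \ref{cor} has empty interior.

2. The fields $g$ and $\varphi$ depend on $\Gamma$ and $\eta$, and we do not know whether $\eta|\eps|$ can be replaced by $o(\eps)$ in \eqref{goal}. Corollary \ref{cor}(ii) concerns the line of controls $\R g$, not minimization over a whole control space.
\end{remark}

From now on, $r>3$.

\section{Dilation of a Vortex by Friction}\label{s4}

\subsection{Relaxation under strong friction}
The next lemma gives a polynomial rate of relaxation that is uniform in the viscosity and in the size of the solution.

\begin{lemma}\label{relax}
There is $\kappa\in(0,\frac1{4r}]$, depending only on $r$, with the following property. Let $|U(t,x)|$ be nondecreasing in $t$, let $w$ solve \eqref{red} with $g=0$, and put
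$$\E(t)=\nu\|\nabla w\|^2+\big\||U|^{\frac{r-1}2}w\big\|^2+\|w\|_{r+1}^{r+1}.$$
If $0<t_1\le\tau$, $d\ge0$ and $|(w(0),w(t))|\le d+t\E(t)$ for a.e. $t\in(t_1,\tau)$, then
$$\|w(\tau)\|^2\le d+(t_1/\tau)^\kappa\|w(0)\|^2.$$
\end{lemma}

\begin{proof}
Let $y=\|w\|^2$, so that $y'\le-c_0\E$. For $t'<t$, we use \eqref{mono}, the inequality $|U(t')|\le|U(t)|$, and H\"older's and Young's inequalities to get
\begin{align*}
|\langle\partial_tw(t'),w(t)\rangle|&\le C\E(t')^{\frac12}\E(t)^{\frac12}+C\E(t')^{\frac r{r+1}}\E(t)^{\frac1{r+1}}\\
&\le C(t'/t)^{\frac1{2r}}\E(t')+C(t/t')^{\frac12}\E(t).
\end{align*}
Integrating in $t'$, we find for a.e. $t>t_1$ that
$$y(t)\le d+Ct\E(t)+C\int_0^t(t'/t)^{\frac1{2r}}\E(t')\d t'.$$
For $t\le t_1$, we use $y(t)\le y(0)$. Put $I=\int_0^\tau t^\kappa\E\d t$ with $\kappa\le\frac1{4r}$. Integration by parts and Fubini's theorem yield
$$\tau^\kappa y(\tau)+c_0I\le\kappa\int_0^\tau t^{\kappa-1}y(t)\d t\le t_1^\kappa y(0)+\tau^\kappa d+C\kappa I,$$
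where $C$ depends only on $r$. It remains to take $C\kappa\le c_0$.
\end{proof}

A first consequence is that a pause destroys most of a large localized perturbation.

\begin{lemma}\label{kill}
Let $\kappa_1=\kappa(r-1)/4$. If $\Bb_2\subset\Omega$ and $U$ is the pause of duration $\tau$, then $\|E_Uw_0\|\le C_\tau\|w_0\|^{1-\kappa_1}$ for all $w_0\in\H(\Bb_2)$.
\end{lemma}

\begin{proof}
Let $L=\|w_0\|>0$ and $t_1=L^{-(r-1)/2}$. If $t_1>\tau$, then $L$ is bounded and the claim follows from $\|E_Uw_0\|\le L$. Otherwise, for $t>t_1$,
$$|(w_0,w(t))|\le CL\E(t)^{\frac1{r+1}}\le t\E(t)+CL^{\frac{r+1}r}t_1^{-\frac1r}=t\E(t)+CL^{2-\frac{r-1}{2r}},$$
and Lemma \ref{relax} applies.
\end{proof}

For $0<\delta<1/10$, fix $\chi_\delta\in\C_0^\infty((0,1);[0,1])$ that is nondecreasing on $(0,\frac12)$, equals $1$ on $[\delta,\frac12]$ and satisfies $|\chi_\delta'|\le C/\delta$. The \emph{pulse} with profile $b\in\Vc(\Omega)$ is the block of duration $\delta^5$ given by
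$$U(t,x)=\delta^{-\frac9{r-1}}\chi_\delta(\delta^{-5}t)\,b(x).$$

\begin{lemma}\label{pulse}
Let $w_0\in\X$, $\phi\in\Vc(\Omega)$, $|b||\phi|\equiv0$ and $\|w_0-\phi\|\le L$. Suppose that
\begin{equation}\label{obs}
|(w_0-\phi,v)|\le L\Big(\eta\|v\|+\delta^{-1}\big\||b|^{\frac{r-1}2}v\big\|\Big),\quad\text{for all }v\in\X.
\end{equation}
Then the pulse satisfies
$$\|E_Uw_0-\phi\|\le CL\big(\eta^{1/2}+\delta^{\kappa/2}\big)+\delta^5\big(\|\Delta\phi\|+\|\phi\|_{2r}^r\big).$$
\end{lemma}

\begin{proof}
Let $v$ solve \eqref{red} with background $U+\phi$, no force, and $v(0)=\P_\Omega w_0-\phi$. Since $|U||\phi|\equiv0$, the sum $\phi+v$ solves \eqref{red} with background $U$ and force $\nu\A\phi+\P_\Omega c(\phi)$. By \eqref{contr}, this force accounts for the last term of the estimate.

On $(0,\delta^5/2)$, $|U+\phi|$ is nondecreasing in time. For $\delta^6<t<\delta^5/2$, \eqref{obs} gives
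$$|(v(0),v(t))|\le\eta L^2+L\delta^{7/2}\E(t)^{1/2}\le(\eta+\delta)L^2+t\E(t).$$
Lemma \ref{relax} yields $\|v(\delta^5)\|^2\le\|v(\delta^5/2)\|^2\le(\eta+\delta+(2\delta)^\kappa)L^2$.
\end{proof}

\subsection{Averaging along circles}
Identify $\R^2$ with $\mathbb C$. By an \emph{annulus} we mean a set $G=\{\sigma\in I\}$, where $I$ is a bounded open interval and the conformal coordinates $(\sigma,\vartheta)$ are of one of two types:
\begin{align*}
\text{\emph{round}:}\quad&\sigma+i\vartheta=\log(x-a),\\
\text{\emph{Apollonian}:}\quad&\sigma+i\vartheta=\log\frac{x+a}{x-a},\qquad0<|a|\le1,\quad\overline I\subset(2,\infty).
\end{align*}
In the second case, the level sets of $\sigma$ are circles that shrink to the focus $a$ as $\sigma\to\infty$, and $\overline G\subset\Bb_2\setminus\{0\}$.

In both cases, $\nabla\vartheta=\nabla^\perp\sigma$. Write a field on $G$ as $v=v_\sigma\nabla\sigma+v_\vartheta\nabla\vartheta$, and let $\overline v_\vartheta(\sigma)$ be the mean of $v_\vartheta$ in $\vartheta$. Thus $2\pi\overline v_\vartheta$ is the circulation of $v$ along a level circle. By conformality,
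$$\Z_Gv=\mathbf 1_G\,\overline v_\vartheta(\sigma)\nabla\vartheta$$
is the orthogonal projection onto $\Y(G)=\{\mathbf 1_Gk(\sigma)\nabla\vartheta:k\in\L^2(I)\}\subset\H(G)$. It can be implemented by friction on many thin circular walls.

\begin{lemma}\label{walls}
Let $G$ be an annulus. For small $\delta$, there is a profile $b$, supported in an $O(\delta)$ neighbourhood of $G$ and with $\|b\|_{\C^2}\le C\delta^{-4}$, whose pulse satisfies
$$\|E_U(\xi\zeta)-\xi\Z_G\zeta\|\le C\delta^{\kappa/2}(|\xi|+|\xi|^r),\qquad\zeta\in\Vc(G),\ \xi\in\R.$$
The last constant depends only on $r$, $G$ and a bound for $\|\zeta\|_{\C^2}$.
\end{lemma}

\begin{proof}
Let $N_j$ be the set of reals within distance $j\delta^2$ of a point of $\delta\mathbb Z\cap(I+[-\delta,\delta])$. For $j=1,2$, take a cutoff $\theta_j$ that equals $1$ on $N_j$ and is supported in $N_{j+1}$, with $\|\theta_j\|_{\C^2}\le C\delta^{-4}$. Put
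$$b=\theta_1(\sigma)\nabla\vartheta,\qquad\phi=(1-\theta_2(\sigma))\Z_G\zeta.$$
Then $|b||\phi|\equiv0$, $\|\phi-\Z_G\zeta\|\le C\delta^{1/2}$, $\|\phi\|_\infty\le C$ and $\|\Delta\phi\|\le C\delta^{-4}$.

The function $\chi=\int_0^\vartheta(\zeta_\vartheta-\overline\zeta_\vartheta)\d\vartheta'$ is single valued and lies in $\C_0^\infty(G)$. Hence
$$\zeta-\Z_G\zeta=\nabla\chi+h\nabla\sigma,\qquad h=\zeta_\sigma-\partial_\sigma\chi\in\C_0^\infty(G).$$
Choose a smooth $\delta$-periodic function $\theta_0$ of mean one, supported within $\delta^2$ of $\delta\mathbb Z$, with $0\le\theta_0\le C/\delta$. Then $1-\theta_0$ has a primitive $W$ with $|W|\le\delta$. Every $v\in\X$ is orthogonal to $\nabla\chi$ and to $\nabla(hW(\sigma))$, so
$$(\zeta-\Z_G\zeta,v)=\int h\,\theta_0(\sigma)\,v\cdot\nabla\sigma\d x-\int W(\sigma)\,v\cdot\nabla h\d x.$$
The first integral is at most $C\delta^{-1}\||b|^{(r-1)/2}v\|$, because $|b|$ is bounded below on the support of its integrand. The second is at most $C\delta\|v\|$. Thus Lemma \ref{pulse} applies to $\xi\zeta$ and $\xi\phi$, with $L=C|\xi|$ and $\eta=\delta^{1/2}$.
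\end{proof}

\begin{theorem}\label{dil}
Let $G$ be an Apollonian annulus and let $\lambda_0,\lambda_1\in(0,1]$. For all large $N$, there is a block $U$ of duration at most $1/N$, supported in $\Bb_2$, such that $|U|+|\partial_tU|+|\nabla U|+|\nabla^2U|\le CN^C$ and
$$\|E_U(\xi D_{\lambda_0}\zeta)-\xi D_{\lambda_1}\Z_G\zeta\|\le C_\zeta N^{-1}(|\xi|+|\xi|^r),\qquad\zeta\in\Vc(G),\ \xi\in\R.$$
The constants may depend on $G,\lambda_0,\lambda_1$, but not on $N$ or $\xi$.
\end{theorem}

\begin{proof}
Let $\rho_j=\lambda_0(\lambda_1/\lambda_0)^{j/N}$ for $0\le j\le N$. Concatenate the pulses of Lemma \ref{walls} for the annuli $\rho_jG$, with $\delta=N^{-4/\kappa}$. The constants in that lemma are uniform in $j$, and $\Z_{\rho G}D_\rho=D_\rho\Z_G$. Each pulse therefore performs its projection with an error $C_\zeta N^{-2}(|\xi|+|\xi|^r)$. The first one sends $\xi D_{\rho_0}\zeta$ to $\xi D_{\rho_0}z$, where $z=\Z_G\zeta=k(\sigma)\nabla\vartheta$.

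The property of the Apollonian coordinates that we need is
$$x\cdot\nabla\sigma=\mathrm{Re}\,\frac{-2ax}{x^2-a^2}=-\mathrm{Re}\,\sinh(\sigma+i\vartheta)=-\sinh\sigma\cos\vartheta.$$
Since $D_\rho$ replaces a stream function $\chi$ by $\chi(\cdot/\rho)$, it follows that
$$\dot z:=\partial_\rho D_\rho z\big|_{\rho=1}=\nabla^\perp\big(k(\sigma)\sinh\sigma\cos\vartheta\big)\in\Vc(G).$$
Its component $\dot z_\vartheta=(k\sinh)'(\sigma)\cos\vartheta$ has mean zero, so $\Z_G\dot z=0$. By Taylor's formula,
$$D_{\rho_{j-1}}z=D_{\rho_j}\big(z+(\rho_{j-1}/\rho_j-1)\dot z\big)+O(N^{-2})\quad\text{in }\X.$$
Hence the pulse with index $j$ sends $\xi D_{\rho_{j-1}}z$ to $\xi D_{\rho_j}z$ with an error $C_\zeta N^{-2}(|\xi|+|\xi|^r)$. Adding the $N+1$ errors completes the proof.
\end{proof}

\section{A Threshold Gate}\label{s5}

\subsection{Attainable maps}
Let $\Phi_t$ be the gradient flow on $\X$ of $J(v)=\|v\|_{r+1}^{r+1}/(r+1)$. It is a semigroup of contractions, and $\Phi_{ta^{1-r}}(aw)=a\Phi_tw$ for $a>0$. For $w\in\X\cap\L^{2r}$, convexity gives $\P c(w)\in\partial J(w)$. Comparison with the path $w-t\psi$, where $\psi\in\Vc(\R^2)$, then gives
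$$\|\Phi_tw-w+t\psi\|\le\int_0^t\|\P c(w-t'\psi)-\psi\|\d t'.$$
Taking first $\psi=0$, and then $\psi$ close to $\P c(w_0)$, we find for $w,w_0\in\X\cap\L^{2r}$ that
\begin{equation}\label{euler}
\|\Phi_tw-w\|\le t\|w\|_{2r}^r,\qquad\frac{\Phi_tw-w}t\to-\P c(w_0)\ \text{ in }\X\ \text{ as }t\downarrow0,\ \|w-w_0\|_{2r}\to0.
\end{equation}

The threshold comes from a scalar equation. Fix $b_0\in(r^{-1/(r-1)},1)$, and let $F_L$ be the time $L$ map of
\begin{equation}\label{ode}
\dot v=v-c(v-b_0)-c(b_0).
\end{equation}
The right hand side is $h(v-b_0)-h(-b_0)$, where $h(x)=x-c(x)$. From the graph of $h$, it has exactly three zeros $0<v_1<v_2$, of which $0$ and $v_2$ are stable, and it behaves like $-c(v)$ at infinity. Therefore
\begin{equation}\label{bist}
|F_L(v)|\le C\min\{1,|v|\}\ \text{ for }L\ge1,\qquad F_L\to v_2\mathbf 1_{(v_1,\infty)}\ \text{ as }L\to\infty,
\end{equation}
and the convergence is locally uniform on $\R\setminus\{v_1\}$.

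\begin{definition}
A contraction $\Psi$ from a closed subspace $\X_0\subset\X$ to $\X$ is \emph{attainable off} a set $G$ if there is $\tau>0$ with the following property. For every compact $\mathcal K\subset\X_0$ and every $\eta>0$, there is a block $U$ of duration at most $\tau$, vanishing on $G$, such that $\|E_Uw-\Psi w\|\le\eta$ on $\mathcal K$ whenever $\nu$ is small enough and $\Omega$ contains a large enough disc $\Bb_R$.
\end{definition}

Since all maps involved are contractions, it suffices to consider finite subsets of a dense subspace of $\X_0$. A composition of maps attainable off $G$ is attainable off $G$.

For a round annulus $Y$, let $\e$ be a unit tangent field of the concentric circles. The elements of $\Y(Y)$ are then the fields $v\e$ with $v\in\L^2(Y)$ radial.

\begin{lemma}\label{att}
The following maps are attainable:
\begin{enumerate}
\item[(a)] $\Phi_t$ on $\X$, by the pause of duration $t$;
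\item[(b)] $\P_G$ on $\X$, off $G$, for every smooth bounded open set $G$;
\item[(c)] $Q_b=\exp(-\P c'(b))$ on $\X$, off $\{b=0\}$, for every $b\in\Vc(\R^2)$.
\end{enumerate}
If $Y$ is a round annulus, the following maps are attainable off every closed set disjoint from $\overline Y$:
\begin{enumerate}
\item[(d)] $\Z_Y$ on $\H(Y)$;
\item[(e)] multiplication on $\Y(Y)$ by a continuous radial function $k:\overline Y\to(0,1]$;
\item[(f)] the map $av\e\mapsto a\exp(-L)F_L(v)\e$ on $\Y(Y)$, for all $a,L>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend $J_{\nu,\Omega}$ to $\X$ by $+\infty$. As $\nu\to0$ and $\Omega$ exhausts $\R^2$, these functionals converge to $J$ in the sense of Mosco. Indeed, they dominate the weakly lower semicontinuous functional $J$, and they converge to it on $\Vc(\R^2)$, which is dense in $\X\cap\L^{r+1}$. Mosco convergence of convex functionals on a Hilbert space implies convergence of their gradient flows, for convergent initial data in the closures of their domains \cite[Chapter 3]{At}. Since $\P_\Omega w\to w$, the claim follows.

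(b) By \eqref{HG}, the fields $\P h$ with $h\in\C_0^\infty(\R^2\setminus\overline G;\R^2)$ are dense in the orthogonal complement of $\H(G)$ in $\X$. For each $w$ in a finite set, choose such an $h$ and $\phi\in\Vc(G)$ so that $\|\P_Gw-\phi\|$ and $\|w-\phi-\P h\|$ are small. Let $b=\nabla^\perp(x_1\theta)$, where $\theta\in\C_0^\infty(\R^2\setminus\overline G)$ equals $1$ near the supports of these fields $h$. Then $|b|=1$ on those supports, and Lemma \ref{pulse} applies with $L=\|w\|+1$, small $\eta$ and all small $\delta$.

(c) Let $0\le\chi\in\C_0^\infty(0,1)$ with $\int\chi^{r-1}=1$. Take $U=a\chi(a^{r-1}t)b$, of duration $a^{1-r}$. In the time variable $a^{r-1}t$, \eqref{red} reads
$$\partial_tw+\nu a^{1-r}\A w+a\P_\Omega[c(\chi b+w/a)-c(\chi b)]=0.$$
The solution of $\partial_t\zeta+\chi^{r-1}\P c'(b)\zeta=0$ lies in $\C^1([0,1];\X)$ and satisfies $\zeta(1)=Q_b\zeta(0)$. Approximate it in this space by a path in a finite dimensional subspace of $\Vc(\R^2)$. For large $a$ and $\Omega$, that path solves the displayed equation with a small force, since $\P_\Omega\P=\P_\Omega$. Now use \eqref{contr}.

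(d) This is Lemma \ref{walls}.

(e) If $b$ is a radial multiple of $\e$, then $Q_b$ acts on $\Y(Y)$ as multiplication by $\exp(-r|b|^{r-1})$. These functions approximate $k$ uniformly, and the blocks in (c) have duration at most $1$.

(f) Let $\varrho$ solve $\varrho'=-\varrho^r$, $\varrho(0)=a$, up to the time at which it equals $a\exp(-L)$. Let $U=-b_0\varrho(t)\theta\e$, where $\theta$ is a radial cutoff equal to $1$ on $Y$ and supported near $\overline Y$. For radial $v\in\C_0^\infty(Y)$, put $\zeta=\varrho F_{\log(a/\varrho)}(v)\e$. This field is divergence free, compactly supported and $\C^2$ in space. By \eqref{ode}, it satisfies $\partial_t\zeta+c(U+\zeta)-c(U)=0$ pointwise. Cut off $U$ near the two ends of the time interval and apply \eqref{contr}. The force due to this cutoff and to the viscosity is as small as we wish in $\L^1(0,\tau;\X)$.
\end{proof}

\subsection{Construction of the gate}
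The parts of the gate communicate through the pressure, by means of the following observation.

\begin{lemma}\label{dipole}
Let $h\in\L^2(\R^2;\R^2)$ be supported in a closed disc, and let $\int h\d x\ne0$. Outside that disc, $\P h$ is the gradient of a harmonic function, and both $\P h$ and $\mathrm{curl}\,c(\P h)$ are nonzero on a dense open set.
\end{lemma}

\begin{proof}
Outside the disc, $\P h=-\nabla\chi$, where
$$\chi(x)=\frac1{2\pi}\int\frac{(x-y)\cdot h(y)}{|x-y|^2}\d y=\frac{x\cdot\int h}{2\pi|x|^2}+O(|x|^{-2}),$$
and the expansion can be differentiated. For the leading term, the squared length of the gradient is a positive multiple of $|x|^{-4}$, while the term itself is not radial. Hence the real analytic function $\det(\nabla|\nabla\chi|^2,\nabla\chi)$ does not vanish identically. Up to sign, $\mathrm{curl}\,c(\P h)$ is this function multiplied by $\frac{r-1}2|\nabla\chi|^{r-3}$.
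\end{proof}

The gate consists of two maps. The first records the amplitude of a vortex $z$ in a distant annulus $Y$. The second compares the record with a threshold and writes the outcome onto another vortex $z'$.

\begin{theorem}\label{gate}
There are Apollonian annuli $G,G'$, a round annulus $Y$ with $\overline Y\cap\overline{\Bb_2}=\emptyset$, fields $z\in\Vc(G)\cap\Y(G)$ and $z'\in\Vc(G')\cap\Y(G')$, and a constant $C_0$ with the following property. For every $s\in(0,1]$, there are
\begin{itemize}
\item a map $\Theta_s:\X\to\H(G)\oplus\H(Y)$, attainable off $G$ by blocks that begin with the pause of duration $s$,
\item a map $\Psi_s:\H(Y)\to\X$, attainable off $G'$, and a number $d_s>0$,
\end{itemize}
such that the function $R_s(\xi)=d_s^{-1}(\Psi_s\P_Y\Theta_s(\xi z),z')$ satisfies
\begin{equation}\label{R}
|R_s(\xi)|\le C_0\min\{1,|\xi|^r\},\qquad R_s\to R_0:=\mathbf 1_{(1,\infty)}\ \text{ as }s\to0,
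\end{equation}
the convergence being locally uniform on $\R\setminus\{1\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the field $z$.} Let $G$ have focus $1$, and let $z=k_0(\sigma)\nabla\vartheta\in\Vc(G)$ with $0\le k_0\not\equiv0$. With $j=|\nabla\vartheta|=\cosh\sigma-\cos\vartheta$, we have $x_2=-j^{-1}\sin\vartheta$ and $\nabla\vartheta\d x=\partial_\vartheta x\d\sigma\d\vartheta$. The second component of $\int c(z)\d x$ is therefore
$$\iint k_0^r\,j^{r-1}\partial_\vartheta x_2\d\sigma\d\vartheta=(r-1)\iint k_0^r\,j^{r-3}\sin^2\vartheta\d\sigma\d\vartheta>0.$$
Put $n=\P c(z)\in\mathrm{H}^2(\R^2)$. By Lemma \ref{dipole}, there is a point $x_*$ with $|x_*|>6$ and $n(x_*)\ne0$.

\emph{Step 2: the annulus $Y$.} Take a unit circle through $x_*$ that is tangent to $n(x_*)$, and orient $\e$ so that $\e(x_*)\cdot n(x_*)>0$. Let $\Bb'$ be the concentric disc of radius $2$, so that $\overline{\Bb'}\cap\overline{\Bb_2}=\emptyset$. Choose $b\in\Vc(\Bb')$ with $b(x_*)\ne0$, supported so close to $x_*$ that
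\begin{equation}\label{pos}
\e\cdot c'(b)n>0\quad\text{and}\quad\e(x_*)\cdot c'(b)\e>0\quad\text{wherever }b\ne0.
\end{equation}
This is possible because the eigenvalues of $c'(b)$ have ratio $r$.

The operators $Q(t)=\exp(-t\P c'(b))$, $t>0$, are of the form (c) in Lemma \ref{att}. They are self-adjoint on $\X$, fix every element of $\H(\Bb_2)$, and are bounded on $\L^{2r}$. Since $c'(b)\in\C^2$, the exponential series also converges on $\mathrm{H}^2$.

Gradients have no circulation, and $n$ is a gradient in $\Bb'$. So the circulation of $Q(t)n$ along our circle is $-t\oint\e\cdot c'(b)n+O(t^2)$. By \eqref{pos}, we can fix $Q_1=Q(t)$ for which it is negative. As $Q_1n$ is continuous, there is a thin round annulus $Y$ about the circle, with $\overline Y\subset\Bb'$, such that
$$\Z_YQ_1n=-y\e,\qquad y\text{ radial, continuous and positive on }\overline Y.$$
Put $y_*=\min y$ and $k=y_*/y$.

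\emph{Step 3: the field $z'$.} Let $y_0=\mathbf 1_Y\e$. We have $Q(t)y_0=y_0-\P h_t$, where $h_t=c'(b)\int_0^tQ(t')y_0\d t'$ is supported in $\Bb'$. By \eqref{pos}, $\int h_t=t\int c'(b)y_0+O(t^2)\ne0$ for small $t>0$. Fix such a $t$ and put $Q_2=Q(t)$.

Lemma \ref{dipole} provides a point $a'$ with $0<|a'|<1$ at which $\mathrm{curl}\,c(Q_2y_0)\ne0$. By Stokes' theorem, $c(Q_2y_0)$ has nonzero circulation along all small Apollonian circles with focus $a'$. We can thus choose $G'$ with this focus, and $z'\in\Vc(G')\cap\Y(G')$, such that
\begin{equation}\label{norm}
(c(v_2Q_2y_0),z')=-1.
\end{equation}

\emph{Step 4: the maps.} Let $a=sy_*/v_1$, $a_1=a\exp(-1/s)$ and $d_s=sa_1$. Let $\mathcal T_s$ be the map (f) of Lemma \ref{att} with this $a$ and $L=1/s$. Define
$$\Theta_s=\P_{G\cup Y}\circ Q_1\circ\Phi_s,\qquad\Psi_s=\Phi_{sa_1^{1-r}}\circ Q_2\circ\mathcal T_s\circ k\circ\Z_Y.$$
Both are attainable as stated, by Lemma \ref{att}. Since $\Z_Y\P_Y\P_{G\cup Y}=\Z_Y$ and $\Z_YQ_1z=0$, the input of $\mathcal T_s$ is $av\e$, where
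$$v\e=a^{-1}k\,\Z_YQ_1\big(\Phi_s(\xi z)-\xi z\big).$$
Put $w=Q_2(F_{1/s}(v)\e)$. Then $(w,z')=0$, because $Q_2z'=z'$ vanishes on $Y$. By the homogeneity of $\Phi$,
$$R_s(\xi)=s^{-1}(\Phi_sw-w,z').$$
From \eqref{euler}, we get $\|v\|\le C|\xi|^r$. Using also \eqref{bist}, we obtain
$$|R_s(\xi)|\le C\|F_{1/s}(v)\|_{2r}^r\le C\min\{1,\|v\|\},$$
which is the bound in \eqref{R}.

Finally, let $s\to0$ and $\xi\to\xi_0\ne1$. By \eqref{euler} and the choice of $a$ and $k$, $v$ converges in $\L^2(Y)$ to the constant $v_1c(\xi_0)\ne v_1$. By \eqref{bist}, $F_{1/s}(v)\to v_2R_0(\xi_0)$ boundedly and in measure on $Y$. Hence $w\to v_2R_0(\xi_0)Q_2y_0$ in $\L^{2r}$, and \eqref{euler} and \eqref{norm} give $R_s(\xi)\to R_0(\xi_0)$.
\end{proof}

\section{Cascades and Proof of the Main Theorem}\label{s6}

\subsection{Cascades}
Fix $1<p<\frac{2(r-1)}{r+1}$, which is possible exactly when $r>3$. Choose $\omega$ such that
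\begin{equation}\label{omega}
2<\omega<\frac{4(r-1)}{p(r+1)},\qquad\text{so that}\quad\gamma:=1-\frac\omega{r-1}>0.
\end{equation}
Let $q\in(\frac12,1)$ and $s\in(0,1]$. For $m\in\mathbb N$, define a length $\ell_m$ and a time $T_m$ by
$$\mu T_m=\ell_m^\omega,\qquad\ell_m(\beta T_m)^{-\frac1{r-1}}=q^m.$$
Thus $\ell_m$ is a constant multiple of $q^{m/\gamma}$. We say that $w$ equals $\widetilde w$ \emph{in units $m$} if $w(t)=q^mD_{\ell_m}\widetilde w(t/T_m)$, up to a shift of time, and we use the same convention for backgrounds. In units $m$, the system \eqref{phys} becomes \eqref{red} with $\Omega=\ell_m^{-1}\O$ and $\nu=\nu_m:=\ell_m^{\omega-2}\to0$. The state $\eps D_{\ell_m}z$ becomes $\xi_mz$, where
$$\xi_m=\eps q^{-m}.$$

A \emph{design} consists of an integer $K\ge1$, a set $\M\subset\mathbb N$, and blocks $U_\Theta,U_\Psi$ approximating $\Theta_s,\Psi_s$ as in Theorem \ref{gate}. Put $\lambda=q^{K/\gamma}=\ell_{m+K}/\ell_m$. For large $m$, define two backgrounds in units $m$.
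\begin{itemize}
\item The \emph{descending stage $m$} is $U_\Theta$, followed by the block of Theorem \ref{dil} for $G$, with $(\lambda_0,\lambda_1)=(1,\lambda)$ and $N=m^2$.
\item The \emph{ascending stage $m$} is the block of Theorem \ref{dil} for $G'$, with $(\lambda_0,\lambda_1)=(\lambda,1)$ and $N=m^2$, followed by $U_\Psi$ if $m\in\M$.
\end{itemize}
The \emph{cascade $u_n$} runs through the descending stages $n,n+K,n+2K,\dots$, which accumulate at a finite time, and then through the ascending stages $\dots,n+2K,n+K,n$.

\begin{lemma}\label{cost}
For a fixed design and large $n$, $u_n$ is a weak solution of \eqref{abs} with zero initial value and some force $f_n$, and it is smooth outside one point of space-time. As $n\to\infty$, its duration, the radius of its support, its norm in $\C(\H)\cap\L^2(\V)$ and the norm of $f_n$ in $\L^2(\L^p)$ tend to $0$.
\end{lemma}

\begin{proof}
Let $f_n=\partial_tu_n-\mu\Delta u_n+(u_n\cdot\nabla)u_n+\alpha u_n+\beta c(u_n)$. A stage $m$ lasts at most $CT_m$ and is supported in $\Bb_{C\ell_m}$. Since $\ell_m^{-1}\le CT_m^{-1/2}$ and $r>3$, every term of $f_n$ is bounded there by $Cm^CT_m^{-r/(r-1)}$. The $\L^2(\L^p)$ norm of $f_n$ over this stage is therefore at most
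$$Cm^C\ell_m^{\frac2p-\frac{\omega(r+1)}{2(r-1)}},$$
which is summable in $m$ by \eqref{omega}. Over the same stage,
$$\sup_t\|u_n\|^2+\int\big(\|\nabla u_n\|^2+\|u_n\|_{r+1}^{r+1}\big)\d t\le Cm^Cq^{2m}.$$
In particular, $u_n$ tends to $0$ in $\H$ on both sides of the accumulation time, so the equation holds across that time. The supports shrink to the origin there, which gives the smoothness claim.
\end{proof}

Let $E_{u_n}$ denote the evolution of \eqref{phys} over the whole cascade, and put
$$\Gamma_n(\eps)=\big(E_{u_n}(\eps D_{\ell_n}z),D_{\ell_n}z'\big).$$
For a function $h$ defined near $0$, we write $[h]=\limsup_{\eps\to0}|h(\eps)/\eps|$.

\begin{theorem}\label{casc}
Let $q$, $s$, $\M\subset\mathbb N$ and $\eta>0$ be given. Then $K$, $U_\Theta$ and $U_\Psi$ can be chosen so that
$$\Big[\sum_{i=1}^K\Gamma_{n_i}(\eps)-d_s\sum_{m\in\M}q^mR_s(\eps q^{-m})\Big]\le\eta,$$
whenever $n_1,\dots,n_K$ are sufficiently large and represent all residues modulo $K$.
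\end{theorem}

\begin{proof}
We write $o(1)$ for a quantity that tends to $0$ as $n\to\infty$ for a fixed design. We write $o_K(1)$ for one whose upper limit as $n\to\infty$ tends to $0$ as $K\to\infty$. Both are uniform in the values of $\eps$ and $m$ under consideration. The constants $C$ may depend on $q$ and $s$, but not on $K$. Let $M>2$ and $\eta_1>0$.

\emph{Step 1: stages with small amplitude.} Let $m$ be a stage of $u_n$ with $|\xi_{m-K}|\le1$. The blocks $U_\Theta$ and $U_\Psi$ vanish on the supports of $z$ and $z'$, respectively, and their durations are bounded in terms of $s$. By \eqref{rest} and Theorem \ref{dil}, a descending stage $j<m$ sends $\eps D_{\ell_j}z$ to $\eps D_{\ell_{j+K}}z$ with an error at most
$$|\eps|\big(C\nu_j+C|\xi_j|^{r-1}+C_Kj^{-2}\big).$$
Together, these stages send $\eps D_{\ell_n}z$ to $\eps D_{\ell_m}z$ with an error at most
\begin{equation}\label{upper}
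|\eps|\big(C|\xi_{m-K}|^{r-1}+o(1)\big).
\end{equation}
In the same way, the ascending stages $j<m$ send $\eps D_{\ell_m}z'$ to $\eps D_{\ell_n}z'$ with the error \eqref{upper}.

\emph{Step 2: no stage has moderate amplitude.} Suppose that $|\xi_{m-K}|<1/M$ and $|\xi_m|>M$ for some stage $m$. Apply Step 1, and then Lemma \ref{kill} to the pause that opens the descending stage $m$. The rest of the cascade does not increase the norm, so
\begin{equation}\label{gap}
|\Gamma_n(\eps)|\le|\eps|\big(C|\xi_{m-K}|^{r-1}+C|\xi_m|^{-\kappa_1}+o(1)\big).
\end{equation}
Here $C$ does not depend on $M$ or on the accuracy of $U_\Theta$ and $U_\Psi$.

\emph{Step 3: some stage has moderate amplitude.} Choose $U_\Theta$ and $U_\Psi$ with accuracy $\eta_1$ on the compact sets $\{\xi z:|\xi|\le M\}$ and $\{\P_Y\Theta_s(\xi z):|\xi|\le M\}$. Choose also finite subsets of $\Vc(G)$ and $\Vc(Y)$ that approximate within $\eta_1$ the two components of $\Theta_s(\xi z)$, for all $|\xi|\le M$. None of these choices depends on $K$.

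Suppose that $1/M\le|\xi_m|\le M$ for some stage $m$, and work in units $m$. By Step 1, the state after the block $U_\Theta$ of stage $m$ is within $3\eta_1+o_K(1)$ of $\zeta+y$, where $\zeta$ and $y$ belong to the two finite sets.

Let $E'$ be the evolution from this moment to the end of the dilation in the ascending stage $m$. The first dilation sends $\zeta$ to $D_\lambda\Z_G\zeta+o(1)$, and $D_\lambda\Z_G\zeta$ equals $q^{-K}\Z_G\zeta$ in units $m+K$. By Lemma \ref{kill}, the next pause reduces the norm of this state to $O(q^{K\kappa_1})$ in units $m$. Hence $\|E'\zeta\|=o_K(1)$.

The background of $E'$ has duration $O(\lambda^\omega)+o(1)=o_K(1)$. For large $K$, it is supported in $\Bb_2$ and so vanishes on $Y$. Lemma \ref{spec} gives
$$\|E'(\zeta+y)-y\|=o_K(1).$$
Let $w$ be the state at the end of the ascending stage $m$. It is within $5\eta_1+o_K(1)$ of $\Psi_s\P_Y\Theta_s(\xi_mz)$ if $m\in\M$, and of $y$ otherwise. As $(y,z')=0$,
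$$|(w,z')-\mathbf 1_\M(m)d_sR_s(\xi_m)|\le C\eta_1+o_K(1).$$

We have $\|w\|\le M\|z\|$. Apply Lemma \ref{dual} to the remaining ascending stages, with $\Lambda=M^2/\eta_1$ and the normalizations of $z'$ and $D_{\ell_n/\ell_m}z'$. Its hypothesis holds with error $o_K(1)$, by Step 1 applied with $\pm\Lambda q^m/\|z'\|$ in place of $\eps$. Returning to the original units, and using $q^m\le M|\eps|$, we get
\begin{equation}\label{window}
|\Gamma_n(\eps)-\mathbf 1_\M(m)d_sq^mR_s(\xi_m)|\le M|\eps|\big(C\eta_1+o_K(1)\big).
\end{equation}

\emph{Step 4: summation.} Let $q^K<M^{-2}$. For small $\eps$, each of the $K$ cascades either falls under Step 2 or has exactly one stage as in Step 3. Every $m$ with $1/M\le|\xi_m|\le M$ occurs in exactly one cascade, and there are at most $C\log M$ such indices.

The indices $m$ in \eqref{gap} are distinct for distinct cascades, so the first two terms there are summed by geometric series. By \eqref{R}, the terms $d_sq^mR_s(\xi_m)$ with $|\xi_m|\notin[1/M,M]$ add up to at most $C|\eps|/M$. The quantity to be estimated is thus at most
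$$CM^{-\kappa_1}+CM\log M\,\big(\eta_1+o_K(1)\big)+K\,o(1).$$
We choose $M$, then $\eta_1$, then $K$, and finally a lower bound for the $n_i$.
\end{proof}

\subsection{Superposition}
Responses of different cascades can be added by running the cascades one after another at widely separated scales.

\begin{lemma}\label{sum}
For $i=1,\dots,k$, let a design with responses $\Gamma^i_n$, a residue class for $n$, a number $a_i\in\R$ and a sign $\varsigma_i$ be given. Let $\eta>0$. Then there are arbitrarily large $n_i$ in these classes, a background $u$ on an arbitrarily short interval $(0,\tau)$, and a smooth, compactly supported, divergence free $g$, with the following properties. The background consists of the corresponding cascades separated by pauses, and $\int_0^\tau\|g\|\d t\le k\|z\|$. The solution $w$ of \eqref{phys} with force $\eps g$ and $w(0)=0$ satisfies
$$\Big[(w(\tau),\varphi)-\sum_{i=1}^ka_i\Gamma^i_{n_i}(\varsigma_i\eps)\Big]\le\eta,\qquad\text{where }\varphi=\sum_{i=1}^ka_iD_{\ell_{n_i}}z'.$$
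\end{lemma}

\begin{proof}
Put $\varphi_i=D_{\ell_{n_i}}z'$. The $i$-th period consists of a pause, the $i$-th cascade and a second pause, both pauses having duration $T_{n_i}$. During the first pause, let $g=\varsigma_i\chi(t)D_{\ell_{n_i}}z$, where $\chi\ge0$ is a smooth bump of integral $1$. Let $g=0$ for the rest of the period.

Suppose first that the period starts from the state $0$. By \eqref{contr}, the state after the first pause is $\varsigma_i\eps D_{\ell_{n_i}}z$, up to $C\nu_{n_i}|\eps|+o(\eps)$. By Lemma \ref{spec} with $\phi=\eps\varphi_i$, the second pause changes the pairing with $\varphi_i$ by at most $C\nu_{n_i}^{1/2}|\eps|+o(\eps)$. The final pairing with $\varphi_i$ is therefore $\Gamma^i_{n_i}(\varsigma_i\eps)$, up to an error of the latter size.

Let $\eta_1>0$, and choose the $n_i$ successively. By \eqref{smooth}, the states $w/\eps$ at the end of the period $i-1$ are bounded in $\V$, and hence precompact in $\H$. Approximate them within $\eta_1$ by finitely many fields $\phi\in\Vc(\O\setminus\{0\})$. For large $n_i$, the $i$-th period is as short as we wish. Moreover, its background, its force and $\varphi_i$ vanish on the supports of these fields $\phi$ and of $\varphi_1,\dots,\varphi_{i-1}$.

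Apply Lemma \ref{spec} with $\eps\phi$ and with $\eps\varphi_j$, $j<i$. Here $L=O(\eps)$, so its bound is an arbitrarily small multiple of $\eps^2$ for small $\eps$. Thus the period changes each pairing with $\varphi_j$, $j<i$, by at most $\eta_1|\eps|$. Also, its final state is within $2\eta_1|\eps|$ of $\eps\phi$ plus the final state obtained from $0$. Since $(\phi,\varphi_i)=0$, the lemma follows for small $\eta_1$.
\end{proof}

\subsection{Return to the CBF equations}
We first make room for the cascades.

\begin{lemma}\label{prep}
The forces $f_1$ for which $\S(f_1)$ equals, near $t=T$, a time independent field $\psi\in\Vc(\O\setminus\{0\})$ are dense in $\L^2(0,T;\V')$.
\end{lemma}

\begin{proof}
On $[T-\tau_1,T]$, replace $\S(f_0)$ by the solution $v$ of \eqref{phys} with $U=g=0$ and the same value at $T-\tau_1$. It solves \eqref{abs} with the force $\B(v,v)+\alpha v$. As $\tau_1\to0$, both $v(T-\tau_1)$ and $v(T)$ tend to $\S(f_0)(T)$ in $\H$, by the strong continuity of the gradient flow. The energy equality then gives $\int_{T-\tau_1}^T\|\nabla v\|^2\d t\to0$. So the new force tends to $f_0$ in $\L^2(0,T;\V')$.

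Fix $\tau_1$. By \eqref{smooth}, $v$ is bounded in $\V$ near $T$. For small $\tau_2$, choose $\psi\in\Vc(\O\setminus\{0\})$ with $\|\psi-v(T-2\tau_2)\|_\V\le\tau_2$. Join these two fields linearly over $[T-2\tau_2,T-\tau_2]$, and stay at $\psi$ afterwards. Since $\V\subset\L^{2r}$, the required force is bounded in $\V'$ independently of $\tau_2$. This second change of force therefore tends to $0$ in $\L^2(0,T;\V')$ with $\tau_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By rescaling $\varphi$, we may assume that $\Gamma$ is $1$-Lipschitz. It suffices to make the left hand side of \eqref{goal} arbitrarily small in the seminorm $[\,\cdot\,]$, with $f$ arbitrarily close to $f_0$.

\emph{Step 1: staircases.} Let $a_m^\pm=q^{-m}(\Gamma(\pm q^m)-\Gamma(\pm q^{m+1}))$, so that $|a_m^\pm|\le1-q$. Put
$$\Sigma_s(\eps)=\sum_\pm\sum_{m\in\mathbb N}a_m^\pm q^mR_s(\pm\eps q^{-m}),\qquad0\le s\le1.$$
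If $q^n<\pm\eps\le q^{n-1}$, the sum $\Sigma_0(\eps)$ telescopes to $\Gamma(\pm q^n)$. Hence $[\Gamma-\Sigma_0]\le1-q$.

Consider the series $\sum_m|R_s(\xi_m)-R_0(\xi_m)|/|\xi_m|$. At most one $\xi_m$ lies in $(q^{1/2},q^{-1/2})$, and its term is at most $2(C_0+1)$. By \eqref{R}, the sum of the other terms tends to $0$ as $s\to0$, uniformly in $\eps$. For small $s$, we thus have
$$[\Gamma-\Sigma_s]\le(4C_0+6)(1-q).$$
Fix $q$ close to $1$, and then such an $s$.

By \eqref{R}, $\sum_m|R_s(\xi_m)/\xi_m|$ is bounded uniformly in $\eps$. At the price of an arbitrarily small error, we may therefore replace the bounded sequences $(a_m^\pm)$ by sequences taking finitely many values. Then $\Sigma_s$ becomes a finite linear combination of functions $\sum_{m\in\M}q^mR_s(\pm\eps q^{-m})$.

\emph{Step 2: the reduced system.} Apply Theorem \ref{casc} to each of these functions, and Lemma \ref{sum} to all the resulting cascades. We obtain $u$, $g$ and $\varphi$ such that $[(w(\tau),\varphi)-\Gamma(\eps)]$ is as small as we wish. The $n_i$ can still be taken arbitrarily large, while $\int\|g\|\d t$ and $\|\varphi\|$ stay bounded.

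\emph{Step 3: the full system.} Take $f_1$ close to $f_0$ and $\psi$ as in Lemma \ref{prep}. If $u_0=0$ and $f_0=0$, take $f_1=0$ and $\psi=0$. Shift $u$, $g$ and $w$ to $(T-\tau,T)$, and extend them by zero to earlier times.

For large $n_i$, we have $\S(f_1)=\psi$ on this interval and $|u||\psi|\equiv0$. Let $f$ be the sum of $f_1$ and the forces of the cascades. Then $\S(f)=\S(f_1)+u$. By Lemma \ref{cost}, $f-f_1$ is small in $\L^2(0,T;\L^p)$, and hence in $\L^2(0,T;\V')$. That lemma also gives the last assertion of the theorem.

Let $\widetilde w=\S(f+\eps g)-\S(f)$, which vanishes up to the time $T-\tau$. The energy estimate bounds both $w$ and $\widetilde w$ by $C|\eps|$ in $\W$, and the space-time integrals of $|w|^{r+1}$ and $|\widetilde w|^{r+1}$ by $C\eps^2$. Here $C$ is independent of the $n_i$. The field $\widetilde w$ solves \eqref{phys}, with background $u$, and with the force $\eps g$ supplemented by
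$$-\alpha\widetilde w-\B(\psi+u,\widetilde w)-\B(\widetilde w,\psi+u)-\B(\widetilde w,\widetilde w)-\beta\P_\O\big[c(\psi+\widetilde w)-c(\psi)-c(\widetilde w)\big].$$
The last bracket is bounded pointwise by $C(|\widetilde w|+|\widetilde w|^{r-1})$. With $h=|w|+|\widetilde w|$, integrals over $(T-\tau,T)\times\O$ satisfy
$$\iint h^2\le C\tau\eps^2,\qquad\iint h^r\le\Big(\iint h^2\Big)^{\frac1{r-1}}\Big(\iint h^{r+1}\Big)^{\frac{r-2}{r-1}}\le C\tau^{\frac1{r-1}}\eps^2.$$
Testing the equation for $\widetilde w-w$ with $\widetilde w-w$ and using monotonicity, we arrive at
$$\|\widetilde w(T)-w(T)\|^2\le C\eps^2\Big(\tau^{\frac1{r-1}}+\|\psi+u\|_{\L^4((T-\tau,T)\times\O)}^2+\eps^2\Big).$$
By Lemma \ref{cost}, the first two terms in the parentheses tend to $0$ as the $n_i$ tend to infinity. Since $\|\varphi\|$ stays bounded, $[(\widetilde w(T)-w(T),\varphi)]$ is as small as we wish. Together with Step 2, this proves \eqref{goal}.
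\end{proof}

\end{document}
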